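# Differentially Private High-Dimensional Data Publication Revisited: A Simple Hardness Proof and a Privacy Counterexample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *JTree* method of Chen, Xiao, Zhang and Xu (KDD 2015) publishes high-dimensional data by learning a dependency graph and releasing noisy marginals over clusters of its cliques. Its analysis contains two original theorems: the graph is learned with $\epsilon_1$-differential privacy, and choosing the best clusters is NP-hard. The first theorem is false, so it has no proof, simple or otherwise. Its underlying threshold mechanism is already known not to be private. We give a counterexample to the complete graph-learning algorithm, including its sampling step and mutual information queries, and prove the intended guarantee for a version repaired by standard techniques. For the second theorem we give a simple proof at full strength, by a reduction from bin packing. The original argument fixes the number of clusters, whereas ours lets it vary, as the theorem requires.

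**Keywords:** Differential privacy, dependency graph, sparse vector technique, NP-hardness

## 1. INTRODUCTION

A common way to publish a high-dimensional dataset privately is to describe it through small marginal tables. *JTree* [3] chooses these tables in two steps. It first builds a dependency graph by comparing the noisy mutual information of each attribute pair with a noisy threshold. It then merges the cliques of a junction tree into clusters so as to reduce the total noise variance.

Each step comes with a theorem, and either could be regarded as the main one. The *privacy claim* [3, Theorem 4] says that the first step is $\epsilon_1$-differentially private for any number $d$ of attributes. The *hardness theorem* [3, Theorem 5], which is the theorem announced in that paper's abstract, says that optimal merging is NP-hard. In this paper, we treat both.

**Contributions.** First, we show that **the privacy claim cannot be proved as stated**. For binary data with fixed size and fixed $\epsilon_1$, the best valid privacy parameter of the algorithm grows as $\Theta(d^2)$.

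Second, we prove $\epsilon_1$-differential privacy for a modified algorithm that limits the number of edges and adds more noise. This falls short of the original claim, and its ingredients are known.

Third, we give **a simple proof of the full hardness theorem**. The idea is to add one very large clique. Among the schemes worth considering, this clique dominates the variance, so minimizing the variance amounts to minimizing the number of clusters. The proof, in Section 4.3, needs only Section 3.1.

## 2. RELATED WORK

The threshold mechanism of [3] is a variant of the sparse vector technique (see [7]) with no limit on the number of positive answers. Chen and Machanavajjhala [4] and Zhang et al. [11] discovered that such variants are not private. Lyu et al. [9] explain the faulty step, point out an error in the non-privacy proof of [4], and give a correct mechanism. These works analyze the generic mechanism, with queries chosen to suit the counterexample. We borrow their pattern of many repeated queries with mixed answers. We add a realization by pairwise mutual information, with an explicit bound that holds under sampling and for every nonnegative threshold.

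Our repair combines the mechanism of Lyu et al. [9] with amplification by sampling without replacement, as analyzed by Balle et al. [1]. The noise-shifting argument is standard [2, 7, 9]. We include these proofs for completeness and claim no novelty for them.

Ding et al. [5] prove NP-hardness for related problems of selecting noisy marginals, with different objectives. For the merging problem itself, the only earlier argument we know is the reduction from 3-PARTITION in [3]. From it we take the idea of placing item sizes in exponents, so that sums become products.

## 3. PROBLEM FORMULATION

### 3.1 Optimal Merging

Each attribute $A_j$ has a finite domain $\Omega_j$, whose cardinality is given in binary. A *clique* is a set of attributes, and a *cluster* $CL$ is a nonempty set of cliques. We write $|CL|$ for the number of its cliques and $\mathrm{size}(CL)$ for the product of $|\Omega_j|$ over the distinct attributes occurring in them.

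*Definition 1.* (OptimalMerging [3]) Given a set of cliques, find a partition into clusters $CL_1,\dots,CL_m$ that minimizes

$$\mathrm{cost}=m^2\sum_{i=1}^m |CL_i|\cdot \mathrm{size}(CL_i)$$

over all partitions and all values of $m$.

The total noise variance in [3] is this cost times the constant $8/\epsilon_2^2$, where $\epsilon_2$ is the privacy budget for the marginals. We use one classical result.

**THEOREM 1.** [8] *The following problem, BIN PACKING, is NP-complete even when all numbers are written in unary. Given positive integers $a_1,\dots,a_n$, $B$ and $b\le n$, can the items $a_j$ be partitioned into at most $b$ bins, each with sum at most $B$?*

### 3.2 Private Dependency Graphs

A dataset has $N\ge2$ tuples and $d$ attributes. Two datasets are *neighbors* if one arises from the other by changing one tuple. For a given algorithm, let $P_D(G)$ be the probability that it outputs the graph $G$ on input $D$. The algorithm is *$\epsilon$-differentially private* [6] if $P_D(G)\le e^\epsilon P_{D'}(G)$ for all neighbors $D,D'$ and all $G$. The distribution $\mathtt{Lap}(\lambda)$ has density $e^{-|x|/\lambda}/(2\lambda)$.

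For an attribute pair $u$, let $I_u$ denote its empirical mutual information.

**THEOREM 2.** [10] *Changing one of $s\ge2$ tuples changes each $I_u$ by at most*

$$\Delta_s=\begin{cases}\frac1s\log s+\frac{s-1}{s}\log\frac{s}{s-1}, & \text{if all attributes are binary,}\\[2pt] \frac2s\log\frac{s+1}{2}+\frac{s-1}{s}\log\frac{s+1}{s-1}, & \text{otherwise.}\end{cases}$$

*JTree* picks a target sample size $n_s\in\{2,\dots,N\}$ that depends only on $N$, $\epsilon_1$ and whether all attributes are binary. It sets

$$\beta=\frac{n_s}{N},\qquad \epsilon_a=\ln\Big(1+\frac{e^{\epsilon_1}-1}{\beta}\Big)\ge\epsilon_1 .$$

It also fixes data-independent thresholds $\theta_u$. For binary data these all equal one constant $\sigma\ge0$. We state its test with two extra parameters, so that the same pseudocode covers the repair.

**Algorithm 1** Threshold Test

**Input:** Sample $D_s$ of $s$ tuples, noise multiplier $\kappa$, edge limit $c$
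**Output:** Graph $G$ on the attributes

1. Start with no edges. Set $\lambda=2\Delta_s/\epsilon_a$.
2. Independently draw $\eta\sim\mathtt{Lap}(\lambda)$ and, for each pair $u$, $\nu_u\sim\mathtt{Lap}(\kappa\lambda)$.
3. Scan the pairs in a fixed order, adding the edge $u$ if $I_u(D_s)+\nu_u\ge\theta_u+\eta$.
4. Return $G$ once it has $c$ edges or all pairs have been scanned.

The *original algorithm* [3, Algorithm 1] keeps each tuple independently with probability $\beta$ and runs this test with $\kappa=1$ and $c=\infty$. When $s\le1$ the formulas degenerate, and we let it return the edgeless graph. The refutation does not depend on this convention, since it includes the case $N=2$, where $\beta=1$.

## 4. OUR SOLUTION

We follow the order of the *JTree* pipeline, starting with the dependency graph and ending with the clusters.

### 4.1 Refuting the Privacy Claim

The proof in [3] bounds the positive and the negative answers separately, shifting $\eta$ in opposite directions. As observed in [4, 9], this is invalid because all answers share the same $\eta$. The following theorem shows that the conclusion fails as well.

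**THEOREM 3.** *Let $w=\binom d2$, and let $k\ge2$ satisfy $r=\binom k2\le w/2$. For every $N\ge2$, there are neighboring binary datasets $D,D'$ and a graph $G$ for which the original algorithm has $P_D(G)>0$ and*

$$\frac{P_{D'}(G)}{P_D(G)}\ \ge\ \frac1N\big(2-e^{-\epsilon_a/2}\big)^{r}.$$

PROOF. Let $D$ be all zeros. Obtain $D'$ by setting the first $k$ attributes of the first tuple to 1. Let $G$ have exactly the $r$ edges among these attributes. Put $a=\epsilon_a/2$ and $\rho=2-e^{-a}$.

Condition on a possible sample size $s\ge2$, and let $p_s$ and $p_s'$ be the resulting probabilities of $G$ on $D$ and $D'$. The scaled threshold $(\sigma+\eta)/\lambda$ has density $\varphi(t)=\frac12e^{-|t-\sigma/\lambda|}$. Let $U(t)=P[\mathtt{Lap}(1)\ge t]$. On $D$ every $I_u$ is zero, so

$$p_s=\int_{-\infty}^{\infty} g(t)\,dt>0,\qquad g(t)=\varphi(t)\,U(t)^r\,(1-U(t))^{w-r}.$$

For $t\ge0$ we have $\varphi(t)\ge\varphi(-t)$ and $U(-t)=1-U(t)\ge U(t)$. Since $w-r\ge r$, it follows that $g(t)\ge g(-t)$. Hence

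$$\int_0^\infty g(t)\,dt\ \ge\ p_s/2. \tag{1}$$

On $D'$, the first tuple is sampled with conditional probability $s/N$. In that event the first $k$ columns are identical and each contains a single 1. The mutual information of any two of them is the entropy of such a column, which is exactly $\Delta_s=a\lambda$. Every other pair includes a constant column and has $I_u=0$. Therefore

$$p'_s\ \ge\ \frac sN\int_0^\infty g(t)\Big(\frac{U(t-a)}{U(t)}\Big)^{r}dt. \tag{2}$$

On $[0,a]$ the ratio $U(t-a)/U(t)$ equals $2e^t-e^{2t-a}$, which increases from $\rho$ to $e^a$. For $t\ge a$ it equals $e^a$. It is thus at least $\rho$ throughout the integral in (2). By (1),

$$p'_s\ \ge\ \frac{s}{2N}\,\rho^r p_s\ \ge\ \frac{\rho^r}{N}\,p_s .$$

The sample size has the same distribution on both inputs, and $s\le1$ never produces $G$. Averaging over $s$ completes the proof. □

Now fix $N$ and $\epsilon_1>0$, take $k=\lfloor d/2\rfloor$, and let $d$ grow. Since $\rho\ge2-e^{-\epsilon_1/2}>1$, the logarithm of the ratio is $\Omega(d^2)$ and eventually exceeds $\epsilon_1$. This disproves the privacy claim.

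It also invalidates the composition argument given in [3] for the whole method. We do not determine the privacy loss of the final synthetic dataset when the graph is withheld.

### 4.2 Repairing the Dependency Graph

A valid analysis shifts $\eta$ in one direction only and pays for each edge.

**LEMMA 1.** *On two neighboring samples of size $s\ge2$, the probabilities that Algorithm 1 returns a given graph $G$ with $r$ edges differ by a factor of at most $\exp\big((\frac12+\frac r\kappa)\epsilon_a\big)$.*

PROOF. Take any noise vector that produces $G$ on one sample. Add $\Delta_s$ to $\eta$, and add $2\Delta_s$ to $\nu_u$ for each edge $u$ of $G$. Now switch to the other sample. By Theorem 2, the quantity $I_u+\nu_u-\eta$ has not decreased for any edge of $G$ and has not increased for any other pair. The output is therefore still $G$.

This fixed translation preserves volume and changes the noise density by a factor of at most

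$$\exp\Big(\frac{\Delta_s}{\lambda}+\frac{2r\Delta_s}{\kappa\lambda}\Big)=\exp\Big(\big(\tfrac12+\tfrac r\kappa\big)\epsilon_a\Big).$$

Integrating over the noise vectors that produce $G$ gives the bound. □

By conditioning on the sampled positions and taking $\kappa=1$, we see that the original algorithm is $(\binom d2+\frac12)\epsilon_a$-differentially private. The order $d^2$ found in Section 4.1 is therefore exact.

The *repaired algorithm* fixes an edge limit $c\ge1$, samples exactly $n_s$ tuples uniformly without replacement, and runs Algorithm 1 with $\kappa=2c$.

**THEOREM 4.** *The repaired algorithm is $\epsilon_1$-differentially private.*

PROOF. Every output has at most $c$ edges, so by Lemma 1 the test is $\epsilon_a$-differentially private on its sample. If $\beta=1$, then $\epsilon_a=\epsilon_1$ and we are done.

Otherwise, fix neighbors $D,D'$ and a graph $G$. Let $p$ and $p'$ be the probabilities of $G$ on the two inputs, given that the differing tuple is sampled. Let $q$ be their common probability of $G$, given that it is not. Then $p\le e^{\epsilon_a}p'$. Exchanging the differing tuple for a uniformly random unsampled tuple turns a uniform sample containing it into a neighboring uniform sample avoiding it, so also $p\le e^{\epsilon_a}q$.

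Since $P_{D'}(G)=\beta p'+(1-\beta)q\ge\min(p',q)$, we obtain

$$P_D(G)-P_{D'}(G)=\beta(p-p')\le\beta(e^{\epsilon_a}-1)\min(p',q)\le(e^{\epsilon_1}-1)P_{D'}(G).$$

Thus $P_D(G)\le e^{\epsilon_1}P_{D'}(G)$. □

The only other access to the data in *JTree* is the release of $m$ marginals, of total $L_1$ sensitivity at most $2m$, with $\mathtt{Lap}(2m/\epsilon_2)$ noise. This step is $\epsilon_2$-differentially private [6], and privacy parameters add under adaptive composition [7]. The repaired method as a whole is therefore $(\epsilon_1+\epsilon_2)$-differentially private.

### 4.3 Proving the Hardness of Merging

The reduction in [3] restricts attention to a prescribed number of clusters. The following example shows that this restriction cannot simply be dropped.

EXAMPLE 1. *That reduction maps a 3-PARTITION instance with $3t$ integers and bound $B$ to $3t$ disjoint cliques, each of size less than $t^{5B}$. It asks for $t$ clusters with cost at most $3t^{10B+4}$, once the factor $m^2=t^2$ is included. Leaving all cliques unmerged costs less than $(3t)^2\cdot3t\cdot t^{5B}=27t^{5B+3}$. So when $m$ is free and $t\ge2$, the target is met whether or not a 3-partition exists.*

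We need the cost itself to favor few clusters. A single large clique of size $H$ achieves this. As long as it stays alone and the other clusters are much smaller, the cost is close to $m^2H$.

**THEOREM 5.** *OptimalMerging, with the number of clusters unrestricted, is NP-hard.*

PROOF. Take a unary instance $a_1,\dots,a_n,B,b$ of BIN PACKING. Let $Q$ be the least power of two with $Q\ge(n+2)^3$, and let $H=Q^{2B+1}$. Create disjoint one-attribute cliques $C_0,C_1,\dots,C_n$ with domain sizes

$$H,\ Q^{2a_1},\ \dots,\ Q^{2a_n}.$$

These numbers can be written in binary in polynomial time. We claim that the items fit into $b$ bins if and only if some merging scheme costs less than $(b+2)^2H$.

Given a packing, leave $C_0$ alone and form one cluster for each nonempty bin. Each bin's cluster has size at most $Q^{2B}=H/Q$. Since $(b+1)^2n<Q$,

$$\mathrm{cost}\ \le\ (b+1)^2\Big(H+\frac{nH}{Q}\Big)\ <\ (b+1)^2H+H\ <\ (b+2)^2H .$$

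Conversely, suppose that a scheme with $m$ clusters costs less than $(b+2)^2H$. The cluster of $C_0$ contributes at least $m^2H$, so $m\le b+1$. No cluster's size exceeds the cost, so every size is less than $QH=Q^{2B+2}$. Hence $C_0$ is alone, and in each other cluster the items $a_j$ sum to at most $B$. These $m-1\le b$ clusters form a packing. □

The same construction covers the variant treated in [3], and it does not need large attribute domains.

**COROLLARY 1.** *OptimalMerging remains NP-hard (i) when $m$ is prescribed in the input, and (ii) when all attributes are binary and the cliques are the maximal cliques of a connected triangulated graph.*

PROOF. For (i), prescribe $m=b+1$. Since $b\le n$, any packing into at most $b$ bins can be split into exactly $b$ nonempty bins, and the proof above applies.

For (ii), replace each attribute of domain size $2^\ell$ by $\ell$ binary attributes. Each $\ell$ is polynomially bounded, and no cost changes. Then add one common binary attribute to all cliques, which doubles every cost. The resulting cliques are complete graphs glued at a single vertex. Their union is connected and triangulated, and they are exactly its maximal cliques. □

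## 5. EVALUATION

We compare our results with those of [3] analytically and report no experiments.

### 5.1 Results on Privacy

Table 1 evaluates the lower bound $r\ln(2-e^{-\epsilon_1/2})-\ln N$ from Theorem 3 at the dimensions of the two binary benchmarks in [3]. The bounds come from our constructed datasets of those dimensions, not from the benchmark records.

**Table 1: Privacy parameter of the original algorithm**

| Dimensions of | $N$ | $d$ | $k$ | $r$ | Claimed | Proved lower bound |
|---|---|---|---|---|---|---|
| AOL | 619,418 | 45 | 31 | 465 | 0.1 | 8.8 |
| Retail | 88,162 | 50 | 35 | 595 | 0.1 | 16.9 |

### 5.2 Results on Hardness

Both reductions start from a textbook strongly NP-complete problem and exponentiate the item sizes. The argument in [3] also uses the exact total of the items and the bounds $B/4<a_j<B/2$ to recover triples. By Example 1, it would still need a further construction to reach the stated theorem. Our proof needs none of these steps. One estimate gives the forward direction, and two immediate lower bounds on the cost give the converse.

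## 6. CONCLUSION

We have examined both original theorems behind *JTree*. The hardness theorem holds as stated and follows directly from bin packing once a single large clique is added. The privacy claim is false, even for binary data at the dimensions used in the original experiments. Standard techniques restore the guarantee, at the price of an edge limit $c$ and query noise larger by a factor of $2c$. The accuracy of the repaired method remains to be evaluated.
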